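\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Wn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fX}{\mathcal{X}}
\newcommand{\fY}{\mathcal{Y}}
\newcommand{\fZ}{\mathcal{Z}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vq}{\mathbf{q}}
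\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vphi}{\bm{\varphi}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\tv}{\tilde v}
\newcommand{\ty}{\tilde y}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}

\title{Decentralized Accelerated Variance Reduced Extragradient Method\\
for Unbalanced Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-sum minimax problems over a network of $m$ agents with $n$ smooth components each. Only the global objective is strongly-convex-strongly-concave, its condition numbers are $\kappa_x\ge\kappa_y$, and the coupling between the variables is arbitrary. We give an algorithm that reaches accuracy $\eps$ with
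$\fO\big((n+n^{3/4}m^{-1/4}\sqrt{\kappa_x}+\sqrt{n\kappa_x\kappa_y/m})\log(1/\eps)\big)$
stochastic first-order oracle (SFO) calls per agent and, in the same run,
$\fO\big(\gamma\sqrt{\chi\kappa_x\kappa_y}\log(1/\eps)\big)$
communication rounds, where $1/\chi$ is the spectral gap of the network. The factor $\gamma$ is at most logarithmic in $\kappa_x$, and it is a constant when $n\ge m\log^4(2\kappa_x)$. The best previous decentralized bounds are linear in $\kappa_x$, and both are improved by a factor of up to $\sqrt{\kappa_x/\kappa_y}$. A deterministic variant attains the optimal number of rounds for all $m$ and $n$. We also treat convex-concave problems and prove lower bounds for span algorithms.
\end{abstract}

\section{Introduction}

The two players of a minimax problem are seldom equally well conditioned. In robust learning and in AUC maximization, for example, the model may carry a very small regularizer while the adversary faces a strongly concave problem. On one machine, the number of gradient evaluations is then governed by the geometric mean $\sqrt{\kappa_x\kappa_y}$ of the two condition numbers \cite{zhang2019lower,lin2020near,kovalev2022first}. The decentralized finite-sum theory still depends on the larger one, say $\kappa_x$.

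Luo and Ye \cite{luo2022decentralized} proposed MC-SVRE, which needs $\fO((n+\sqrt n\kappa_x)\log(1/\eps))$ stochastic first-order oracle (SFO) calls per agent and $\tilde\fO((n+\sqrt n\kappa_x)\sqrt\chi\log(1/\eps))$ communication rounds. The strongest later result we know under their assumptions is DIVERSE of Chen et al.\ \cite{chen2025near}, with $\fO((n+\sqrt{n/m}\,\kappa_x)\log(1/\eps))$ calls per agent and $\tilde\fO(\sqrt\chi\kappa_x\log(1/\eps))$ rounds. These bounds are nearly optimal for $\kappa_x=\kappa_y$. The distributed problem with unequal moduli is listed as an open direction in the survey \cite{rogozin2022survey}, and the decentralized result we know for it requires bilinear coupling \cite{metelev2022decentralized}.

We propose the pipelined accelerated stochastic variance reduced extragradient method (PA-SVRE), which lowers both costs by polynomial factors in a single run (Table~\ref{table:scsc}). It allows constraints, general coupling, and local functions that are not convex-concave. It has two ingredients. The first is an extragradient scheme with two nested levels of momentum, which lets us tune the number of full gradients and the number of sequential steps separately. The second is a gossip pipeline. Agents begin the next step before they agree on the current one, and they repair earlier steps with mini-batches of decreasing size. This avoids the logarithmic number of gossip repetitions per step that multi-consensus needs. Such repetitions cannot always be avoided: we show that the optimal number of rounds contains exactly the logarithm of the ratio between local and global smoothness.

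\paragraph{Paper Organization}
Section~\ref{sec:setting} fixes the assumptions and notation, and Section~\ref{sec:related} reviews earlier methods. Section~\ref{sec:main} describes PA-SVRE and states its guarantees. Section~\ref{sec:det} treats the deterministic variant, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Leading terms of the cost of reaching expected squared distance $\eps$ when every component is $L$-smooth and $\kappa_x\ge\kappa_y$. A factor $\log(1/\eps)$ is omitted. The method marked $\dagger$ needs every local function to be strongly-convex-strongly-concave. Here $\gamma=\fO(\log(2\kappa_x))$ always, and $\gamma=\fO(1)$ if $n\ge m\log^4(2\kappa_x)$. Message sizes are discussed in Remark~\ref{rem:size}.}
\label{table:scsc}\vskip0.15cm
{\small\begin{tabular}{cccc}
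\toprule
Algorithm & SFO calls per agent & Communication rounds & Reference\\\midrule
MC-SVRE & $\fO(n+\sqrt n\,\kappa_x)$ & $\tilde\fO((n+\sqrt n\,\kappa_x)\sqrt\chi)$ & \cite{luo2022decentralized}\\\addlinespace
Kovalev et al.$^\dagger$ & $\fO(n+\sqrt n\,\kappa_x)$ & $\fO(\sqrt\chi\,\kappa_x)$ & \cite{kovalev2022optimal}\\\addlinespace
DIVERSE & $\fO(n+\sqrt{n/m}\,\kappa_x)$ & $\tilde\fO(\sqrt\chi\,\kappa_x)$ & \cite{chen2025near}\\\addlinespace
PA-SVRE & $\fO\big(n+n^{3/4}m^{-1/4}\sqrt{\kappa_x}+\sqrt{n\kappa_x\kappa_y/m}\big)$ & $\fO(\gamma\sqrt{\chi\kappa_x\kappa_y})$ & Theorem~\ref{thm:scsc}\\\addlinespace
PA-EG & $\fO(n\sqrt{\kappa_x\kappa_y}\log(2\kappa_x))$ & $\fO(\sqrt{\chi\kappa_x\kappa_y})$ & Theorem~\ref{thm:det}\\
\bottomrule
\end{tabular}}
\end{table}

\section{Problem Setting and Preliminaries}\label{sec:setting}

Let $\fX$ and $\fY$ be nonempty closed convex sets, possibly unbounded, and let $\fZ=\fX\times\fY$. The problem is
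\begin{align*}
\min_{x\in\fX}\max_{y\in\fY} f(x,y)\triangleq\frac1m\sum_{i=1}^m f_i(x,y),
\qquad f_i(x,y)=\frac1n\sum_{j=1}^n f_{i,j}(x,y).
\end{align*}
We write $z=(x,y)$ and $g=(\nabla_xf,-\nabla_yf)$, and define $g_i$ and $g_{i,j}$ in the same way. In one SFO call, agent $i$ evaluates one $g_{i,j}$ at one point. Euclidean projections are denoted by $\fP$.

\begin{asm}\label{asm:smooth}
There are constants $L\le\bar L\le\hat L$ such that $g$ is $L$-Lipschitz on $\fZ$ and, for all $z,z'\in\fZ$,
\begin{align*}
\frac1{mn}\sum_{i,j}\Norm{g_{i,j}(z)-g_{i,j}(z')}^2\le\bar L^2\Norm{z-z'}^2,
\qquad
\max_i\frac1n\sum_{j}\Norm{g_{i,j}(z)-g_{i,j}(z')}^2\le\hat L^2\Norm{z-z'}^2 .
\end{align*}
\end{asm}

\begin{asm}\label{asm:scsc}
The function $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, where $0<\mu_x\le\mu_y\le L$.
\end{asm}

\begin{asm}\label{asm:W}
The matrix $W\in\mathbb R^{m\times m}$ is symmetric, $0\preceq W\preceq I$, and ${\rm null}(I-W)={\rm span}(\vone)$. Its off-diagonal entries vanish outside the edges of the network.
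\end{asm}

The order $\mu_x\le\mu_y$ costs no generality, since the players can be exchanged. The setting of \cite{luo2022decentralized}, in which each component is $L$-smooth, is covered by $L=\bar L=\hat L$. Let $z^*=(x^*,y^*)$ be the saddle point, let $\lambda_2(W)$ be the second largest eigenvalue of $W$, and put
\begin{align*}
\kappa_x=\frac L{\mu_x},\qquad \kappa_y=\frac L{\mu_y},\qquad \hat\kappa=\frac{\hat L}{\mu_x},\qquad
\lambda=\frac{\sqrt{mn}\,L}{\bar L},\qquad \chi=\frac1{1-\lambda_2(W)} .
\end{align*}

A bold letter $\vu$ stacks one vector $\vu(i)$ per agent, and $\vone z$ stacks $m$ copies of $z$. We write $\bar u$ for the mean of the $\vu(i)$, and set $\vu^\perp=\vu-\vone\bar u$ and $|\vu|^2=\frac1m\sum_i\Norm{\vu(i)}^2$. The stack of the vectors $g_i(\vz(i))$ is $\vg(\vz)$. In a communication round every agent sends one message to each neighbor. We use Chebyshev gossip in the following standard form.

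\begin{lem}[see \cite{scaman2017optimal}]\label{lem:mix}
Under Assumption~\ref{asm:W}, for each $\rho\in(0,1/2]$ there is a polynomial $\Mix_\rho$ in $W$ of degree $\fO(\sqrt\chi\log(1/\rho))$ that preserves means and satisfies $|(\Mix_\rho\vu)^\perp|\le\rho|\vu^\perp|$ for all $\vu$. In particular $|\Mix_\rho\vu|\le|\vu|$.
\end{lem}

\section{Related Work}\label{sec:related}

MC-SVRE \cite{luo2022decentralized} distributes the variance reduced extragradient method of Alacaoglu and Malitsky \cite{alacaoglu2022stochastic} by gradient tracking \cite{qu2017harnessing} and multi-consensus \cite{ye2020multi}. Kovalev et al.\ \cite{kovalev2022optimal} reduced the communication when every local operator is strongly monotone. DIVERSE \cite{chen2025near} obtains its bounds from random mini-batch sizes and states them in terms of the global constants $L$ and $\bar L$. We adopt both choices. All three methods rely on strong monotonicity of $g$, and hence on the smaller modulus only.

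On one machine, acceleration in the weaker variable was developed in \cite{thekumparampil2019efficient,lin2020near,kovalev2022first,lan2023novel}; see \cite{podlipnova2026optimal} for separate block smoothness constants. For finite sums, Luo et al.\ \cite{luo2021near} matched the SFO lower bound of Han et al.\ \cite{han2024lower} up to logarithms. Our total SFO count has the form of their bound with $mn$ components, and its middle term is familiar from sums of nonconvex functions \cite{allen2018katyusha}. Their method is a Catalyst loop with a proximal weight $\beta$ around a balanced solver.

Placing DIVERSE inside that loop does not give our result. Suppose $\kappa_y<\lambda<\kappa_x$, and ignore logarithms. The choice $\beta\approx\mu_y$ gives $\sqrt{\chi\kappa_x\kappa_y}$ rounds but $n\sqrt{\kappa_x/\kappa_y}$ calls per agent. The choice $\beta\approx L/\lambda$ gives $n\sqrt{\kappa_x/\lambda}$ calls but $\sqrt{\chi\kappa_x\lambda}$ rounds. Either way one bound is too large by $\sqrt{\lambda/\kappa_y}$, which can be $(mn)^{1/4}$. Our second level of momentum removes this loss.

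Several tools in our proofs come from earlier work. The pull towards an anchor is from \cite{alacaoglu2022stochastic}, and the momentum weights are Nesterov's, in the averaged form described in \cite{tseng2008accelerated}. Lan and Li \cite{lan2023novel} also feed an extragradient gap inequality, with a comparison point chosen afterwards, into an accelerated loop. The pipeline is a form of waveform relaxation \cite{lelarasmee1982waveform}, and its batch sizes follow multilevel Monte Carlo \cite{giles2008multilevel}. Kluger et al.\ \cite{kluger2026near} overlap gossip with sampling through a one-step delay in stochastic minimization.

\section{Pipelined Accelerated Stochastic Variance Reduced Extragradient}\label{sec:main}

Each agent runs its own copy of a sequential procedure, which we call a cycle. The cycle asks for values of $g$, and the network supplies estimates of them. In this section $\lambda\ge1$, which holds automatically if $\bar L=L$. The case $\lambda<1$ is covered in Section~\ref{sec:det}.

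\subsection{The Accelerated Cycle}

Algorithm~\ref{alg:cycle} has $K$ stages. Each stage has $M$ blocks, and each block has $T$ extragradient steps. The steps are also grouped into epochs of length $P$, and each epoch has one snapshot $w$. We take
\begin{align}\label{eq:param1}
\begin{cases}
M=1,\quad P=\lceil\lambda\rceil,\quad T=P\lceil 288\kappa_y/P\rceil, & \text{if }\lambda\le288\kappa_y,\\[0.1cm]
T=\lceil288\kappa_y\rceil,\quad M=\big\lceil\sqrt{\min\{\lambda,\kappa_x\}/T}\,\big\rceil,\quad P=MT, & \text{if }\lambda>288\kappa_y,
\end{cases}
\end{align}
together with $K=\lceil102\sqrt{\kappa_x/(M^2T)}\rceil$, $P'=\min\{P,T\}$ and $\eta=1/(4L)$. In the first case a block consists of whole epochs. In the second case an epoch is a whole stage.

Let $\alpha_0=0$, and let $\alpha_k>0$ solve $\alpha_k^2=\alpha_{k-1}^2+\alpha_k$. Block $l$ of stage $k$ has the weight $a_{k,l}=\alpha_k\alpha_l$, and these weights sum to $A=\alpha_K^2\alpha_M^2$. The block uses the map
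\begin{align}\label{eq:psi}
\psi(v)=\frac{\alpha_k^2\alpha_{l-1}^2\,x_{k,l-1}+\alpha_{k-1}^2\alpha_l\,x_{k-1,M}+\alpha_k\alpha_l\,v}{\alpha_k^2\alpha_l^2}.
\end{align}
This is a convex combination of the output of the previous block, the output of the previous stage, and $v$. The undefined points $x_{k,0}$ and $x_{0,M}$ have coefficient zero. We number the blocks consecutively by $b=1,\dots,KM$ when convenient, and $\avg_b$ denotes the mean over the $T$ steps of block $b$.

\begin{algorithm}[t]
\caption{${\rm Cycle}(x_0,y_0)$}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE $v=c_x=x_0$, \quad $y=c_y=y_0$
\FOR{$(k,l)\in\{1,\dots,K\}\times\{1,\dots,M\}$ in lexicographic order}
\FOR{$T$ steps, with $a=a_{k,l}$ and $\psi$ from (\ref{eq:psi})}
\STATE if this step opens an epoch, set the snapshot $w=(\psi(c_x),c_y)$
\STATE $v'=(1-1/P)v+c_x/P$, \quad $y'=(1-1/P')y+c_y/P'$
\STATE query $(\psi(v'),y')$ and receive $G'$; \quad $\tv=\fP_\fX(v'-\eta aG'_x)$, \quad $\ty=\fP_\fY(y'-\eta G'_y)$
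\STATE query $(\psi(\tv),\ty)$ and receive $\tilde G$; \quad $v=\fP_\fX(v'-\eta a\tilde G_x)$, \quad $y=\fP_\fY(y'-\eta\tilde G_y)$
\STATE after every $P$-th step of the cycle, set $c_x$ to the mean of the last $P$ values of $v$ from line 7
\STATE after every $P'$-th step of the cycle, set $c_y$ to the mean of the last $P'$ values of $y$ from line 7
\ENDFOR
\STATE $x_{k,l}=\avg_{k,l}\psi(\tv)$, \quad $y_{k,l}=\avg_{k,l}\ty$, \quad $y=c_y=y_{k,l}$
\ENDFOR
\STATE \textbf{Output:} $\hat x=x_{K,M}$, \quad $\hat y=A^{-1}\sum_{k,l}a_{k,l}\,y_{k,l}$
\end{algorithmic}
\end{algorithm}

Let $q_t$ be the $t$-th query, and let $G_t$, $a_t$ and $w_t$ be its response, weight and snapshot. Put
\begin{align*}
\Phi(x)=\max_{y\in\fY}f(x,y)\qquad\text{and}\qquad V=\E\sum_ta_t^2\Norm{q_t-w_t}^2 .
\end{align*}
The next lemma has $V$ on its left side, where it can absorb the sampling variance.

\begin{lem}\label{lem:cycle}
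Let Assumptions~\ref{asm:smooth} and \ref{asm:scsc} hold, and let $(\fF_t)$ be a filtration on a finite probability space. Suppose that $(x_0,y_0)\in\fZ$ is $\fF_0$-measurable and that $G_t=g(q_t)+\xi_t+e_t$, where $\xi_t$ and $e_t$ are $\fF_t$-measurable and $\E[\xi_t\mid\fF_{t-1}]=0$. Then every random $u\in\fX$ satisfies
\begin{align*}
&\E\Big[2\eta T\sum_ba_b\avg_b\big(\Phi(\hat x)-f(u,\ty)\big)+\frac{\eta\mu_x}2\sum_{\rm steps}\Norm{\tv-u}^2\Big]+\frac V{24M^2P}\\
&\quad\le\E\Big[3\Norm{x_0-u}^2+9\Norm{y_0-y^*}^2+9\avg_1\Norm{\ty-y^*}^2
+\sum_ta_t^2\Big(6\eta^2\Norm{\xi_t}^2+\frac{4\eta}{\mu_x}\Norm{e_t}^2\Big)\Big].
\end{align*}
\end{lem}

\subsection{The Gossip Pipeline}

Algorithm~\ref{alg:main} answers the $2P$ queries of an epoch. Each answer is refined at depths $h=0,\dots,H$, and query $t$ reaches depth $h$ in phase $2t+h$. An agent first locates its query from the provisional answers to earlier queries. As those answers improve, the query moves, and the agent adds a sampled correction for the move. Recomputing a query uses no SFO calls.

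With a sufficiently large absolute constant $c$, we set
\begin{align}\label{eq:param2}
\begin{gathered}
\delta=(2\hat\kappa)^{-c},\qquad \Lambda=\lceil\log_2(1/\delta)\rceil,\qquad p=\frac{72^2}P,\qquad
p_h=\min\big\{1,\;p\max\{2^{-h},1/\Lambda\}\big\},\\
\Gamma=\frac{\hat L}L\sqrt{1+\frac\Lambda{np}},\qquad \theta=\frac1{10\Gamma},\qquad H=\Big\lceil\frac{\log(1/\delta)}{\log(1/\theta)}\Big\rceil\le\Lambda .
\end{gathered}
\end{align}
As in \cite{luo2022decentralized}, the initial gradients are mixed once to higher accuracy. We let $\sigma_0=|\vg(\vone z_0)^\perp|$ and $\rho_0=\min\{1/2,L\sqrt\eps/\sigma_0\}$.

\begin{algorithm}[t]
\caption{Pipelined Accelerated Stochastic Variance Reduced Extragradient (PA-SVRE)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\vz=\vone z_0$ with $z_0\in\fZ$, \quad $\vphi=\vg(\vz)-\Mix_{\rho_0}\vg(\vz)$
\FOR{each cycle}
\STATE every agent $i$ starts Algorithm~\ref{alg:cycle} from $\fP_\fZ((\Mix_\delta\vz)(i))$
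\FOR{each epoch, with snapshots $\vw$ and queries numbered $t=1,\dots,2P$}
\STATE $\vs=\Mix_\delta(\vg(\vw)-\vphi)$, \quad then $\vphi=\vg(\vw)-\vs$
\STATE $\vq_t^{-1}=\vw$ and $\vr_t^{-1}=0$ for all $t$
\FOR{phases $\nu=2,\dots,4P+H$, in parallel over all $t$ with $h=\nu-2t\in\{0,\dots,H\}$}
\STATE agent $i$ computes the $t$-th query $\vq_t^h(i)$ that results from the responses $\vs(i)+\vr_\tau^{\min\{H,\nu-1-2\tau\}}(i)$ to the queries $\tau<t$ of this epoch
\STATE agent $i$ draws a fresh set $S_i$ that contains each $j\in\{1,\dots,n\}$ independently with probability $p_h$
\STATE $\vDelta_t^h(i)=\frac1{np_h}\sum_{j\in S_i}\big(g_{i,j}(\vq_t^h(i))-g_{i,j}(\vq_t^{h-1}(i))\big)$
\STATE $\vr_t^h=\Mix_{\theta/2}(\vr_t^{h-1}+\vDelta_t^h)$
\ENDFOR
\STATE the agents complete the epoch with the final responses $\vG_t=\vs+\vr_t^H$
\ENDFOR
\STATE $\vz(i)=$ the output of agent $i$'s cycle
\ENDFOR
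\STATE \textbf{Output:} $\vz$
\end{algorithmic}
\end{algorithm}

The point $\vq_t=\vq_t^H$ is computed from final responses only, so it is the query of the completed run. Now let $t$ range over all queries of one cycle, and define $\Wn{\vu}^2=\E\sum_ta_t^2|\vu_t|^2$ for a random sequence $(\vu_t)$. For a uniformly random agent, the quantity $V$ above equals $\Wn{\vq-\vw}^2$. Let $\fF_t$ be generated by the earlier cycles and by the samples drawn, at all depths, for the queries up to $t$.

\begin{lem}\label{lem:pipe}
Under Assumptions~\ref{asm:smooth} and \ref{asm:W}, the vectors $\xi_t=\bar G_t-\frac1m\sum_ig_i(\vq_t(i))$ satisfy $\E[\xi_t\mid\fF_{t-1}]=0$, and
\begin{align*}
\Wn{(\vr^H)^\perp}\le\delta L\sqrt V,\qquad
\Wn{\vone\xi}\le\frac{2\bar L\sqrt V+\hat L\Wn{\vq^\perp}+\hat L\Wn{\vw^\perp}}{\sqrt{mnp}} .
\end{align*}
\end{lem}

Thus the responses behave like those of one mini-batch drawn from all $mn$ components, although a new query starts every two phases.

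\subsection{The Strongly-Convex-Strongly-Concave Case}

Lemmas~\ref{lem:cycle} and \ref{lem:pipe} together give a contraction.

\begin{lem}\label{lem:contract}
Under Assumptions~\ref{asm:smooth}--\ref{asm:W}, each cycle of Algorithm~\ref{alg:main} reduces
\begin{align*}
\Psi=\E\Big[|\vz-\vone z^*|^2+\frac\delta{L^2}\big|(\vg(\vone z^*)-\vphi)^\perp\big|^2\Big]
\end{align*}
by a factor of at least two.
\end{lem}

Recall that $\Lambda=\Theta(\log(2\hat\kappa))$, and define
\begin{align}\label{eq:gamma}
\gamma=\min\Big\{\Lambda,\ \log\frac{2\hat L}L+\log\Big(1+\Lambda\sqrt{\frac mn}\Big)+\frac\Lambda{\sqrt\lambda}\Big\}.
\end{align}
In upper bounds, $\log(1/\eps)$ abbreviates $\log(2+\Norm{z_0-z^*}^2/\eps)$. Our main result is the following.

\begin{thm}\label{thm:scsc}
Let Assumptions~\ref{asm:smooth}--\ref{asm:W} hold and let $\lambda\ge1$. After $\lceil\log_2(1+2\Norm{z_0-z^*}^2/\eps)\rceil$ cycles, the output of Algorithm~\ref{alg:main} satisfies $\E|\vz-\vone z^*|^2\le\eps$. The expected number of SFO calls of each agent is
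\begin{align*}
\fO\left(\left(n+\frac{n^{3/4}}{m^{1/4}}\sqrt{\frac{\bar L}{\mu_x}}+\sqrt{\frac nm}\,\frac{\bar L}{\sqrt{\mu_x\mu_y}}\right)\log\frac1\eps\right).
\end{align*}
The initialization takes $\fO(\sqrt\chi\log(1/\rho_0))$ communication rounds, and the cycles take
\begin{align*}
\fO\left(\gamma\sqrt\chi\,\frac L{\sqrt{\mu_x\mu_y}}\log\frac1\eps\right).
\end{align*}
\end{thm}

The guarantee implies $\E\Norm{\bar z-z^*}^2\le\eps$, the criterion of \cite{luo2022decentralized}. If $n\ge m\Lambda^2$ and $\lambda\ge\Lambda^2$, then $\gamma=\fO(\log(2\hat L/L))$. With $L$-smooth components and $n\ge m\log^4(2\kappa_x)$, we get $\gamma=\fO(1)$. The middle term of the SFO bound is at most $n+\sqrt{n/m}\,\bar L/\mu_x$, so this bound never exceeds that of DIVERSE in order, and the two agree for $\mu_x=\mu_y$.

\begin{remark}\label{rem:size}
A message of Algorithm~\ref{alg:main} holds up to $\Lambda+1$ vectors, one for each active query. The lower bounds on rounds allow messages of any size. The number of vectors sent over an edge obeys the round bound of Theorem~\ref{thm:scsc} with $\Lambda$ in place of $\gamma$. Hence the polynomial improvement remains when each round may carry only one vector.
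\end{remark}

\subsection{The Convex-Concave Case}

On bounded sets, one cycle on a regularized objective suffices. We use the duality gap
\begin{align*}
\Gap(x,y)=\max_{y'\in\fY}f(x,y')-\min_{x'\in\fX}f(x',y),
\end{align*}
which dominates the quantity $f(x,y^*)-f(x^*,y)$ bounded in \cite{luo2022decentralized}.

\begin{thm}\label{thm:cc}
Let Assumptions~\ref{asm:smooth} and \ref{asm:W} hold, let $\lambda\ge1$, and let $f$ be convex-concave. Suppose $\fX$ and $\fY$ have diameters at most $D_x$ and $D_y$, and put $D^2=D_x^2+D_y^2$. One cycle of Algorithm~\ref{alg:main} on a regularized objective gives $\frac1m\sum_i\E\Gap(\vz(i))\le\eps$ at the following cost.
\begin{enumerate}
\item[(a)] If $D_x\ge D_y$ and $\eps\le LD_y^2$, the expected SFO calls per agent and the rounds are
\begin{align*}
\fO\Big(n+\frac{n^{3/4}D_x}{m^{1/4}}\sqrt{\frac{\bar L}\eps}+\sqrt{\frac nm}\,\frac{\bar LD_xD_y}\eps\Big)
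\quad\text{and}\quad \fO\Big(\gamma\sqrt\chi\,\frac{LD_xD_y}\eps\Big).
\end{align*}
\item[(b)] If $f$ is $\mu_y$-strongly concave in $y$, with $\mu_y\le L$ and $\eps\le\mu_yD^2$, they are
\begin{align*}
\fO\Big(n+\frac{n^{3/4}D}{m^{1/4}}\sqrt{\frac{\bar L}\eps}+\sqrt{\frac nm}\,\frac{\bar LD}{\sqrt{\mu_y\eps}}\Big)
\quad\text{and}\quad \fO\Big(\gamma\sqrt\chi\,\frac{LD}{\sqrt{\mu_y\eps}}\Big).
\end{align*}
\end{enumerate}
Here $\gamma$ is given by (\ref{eq:gamma}) with $\Lambda=\Theta(\log(2\hat LD^2/\eps))$. The initialization adds $\fO(\sqrt\chi\log(2+\sigma_0/(LD)))$ rounds.
\end{thm}

In case (a), MC-SVRE needs $\fO(n+\sqrt nLD^2/\eps)$ calls per agent and $\tilde\fO(\sqrt{n\chi}LD^2/\eps)$ rounds.

\section{The Deterministic Algorithm}\label{sec:det}

Set $\lambda=\infty$ in (\ref{eq:param1}) and $p=\infty$ in (\ref{eq:param2}). Then every $p_h$ equals one and $\Gamma=\hat L/L$. We call the resulting deterministic method pipelined accelerated extragradient (PA-EG).

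\begin{thm}\label{thm:det}
Let Assumptions~\ref{asm:smooth}--\ref{asm:W} hold. With the initialization and the number of cycles of Theorem~\ref{thm:scsc}, PA-EG gives $|\vz-\vone z^*|^2\le\eps$. Its cycles take
\begin{align*}
\fO\Big(\sqrt{\chi\kappa_x\kappa_y}\,\log\frac{2\hat L}L\,\log\frac1\eps\Big)
\end{align*}
rounds and $\fO(n\Lambda\sqrt{\kappa_x\kappa_y}\log(1/\eps))$ SFO calls per agent. If we choose $H=0$ and $\theta=\delta/(10\Gamma)$ instead, they take $\fO(\Lambda\sqrt{\chi\kappa_x\kappa_y}\log(1/\eps))$ rounds and $\fO(n\sqrt{\kappa_x\kappa_y}\log(1/\eps))$ calls per agent.
\end{thm}

No relation between $m$, $n$ and the condition numbers is needed here. When $\bar L>\sqrt{mn}L$, the SFO count of the second choice is below the expression in Theorem~\ref{thm:scsc}.

\section{Lower Bounds}\label{sec:lower}

We use the span model, as in \cite{scaman2017optimal,beznosikov2020distributed,kovalev2022optimal}, for unconstrained problems on the sequence space $\ell_2$. Our upper bounds are dimension-free and hold there as well. Agent $i$ keeps subspaces $X_i$ and $Y_i$, both initially $\{0\}$. An SFO call at a point of $X_i\times Y_i$ adds the two partial gradients to them. A communication round adds the subspaces of the neighbors. The output satisfies $\vz(i)\in X_i\times Y_i$. All choices may be random and adaptive.

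\begin{thm}\label{thm:lower}
Let $0<\mu_x\le\mu_y\le L/2$. In each case below there is an instance satisfying Assumptions~\ref{asm:smooth}--\ref{asm:W} on which every span algorithm with $\E|\vz-\vone z^*|^2\le\eps\le e^{-24}\Norm{z^*}^2$ has the stated expected cost.
\begin{enumerate}
\item[(a)] For any $n$, any $\chi\ge104$ and $\bar L=\hat L\ge4L$, with a suitable $m$, the number of rounds is
\begin{align*}
\Omega\Big(\sqrt{\chi\kappa_x\kappa_y}\,\log\frac{\hat L}L\,\log\frac{\Norm{z^*}^2}\eps\Big).
\end{align*}
\item[(b)] For any $m$, $n$ and $W$, any $L\le\bar L\le\sqrt{mn}L$, and $\hat L=\sqrt m\bar L$, the total number of SFO calls divided by $m$ is
\begin{align*}
\Omega\Big(\Big(\frac{n^{3/4}}{m^{1/4}}\sqrt{\frac{\bar L}{\mu_x}}+\sqrt{\frac nm}\,\frac{\bar L}{\sqrt{\mu_x\mu_y}}\Big)\log\frac{\Norm{z^*}^2}\eps\Big).
\end{align*}
\end{enumerate}
\end{thm}

Part (a) matches Theorem~\ref{thm:det}, and it matches Theorem~\ref{thm:scsc} when $n\ge m\Lambda^2$ and $\lambda\ge\Lambda^2$. Its components are individually $\hat L$-smooth, so the choice $\hat L=4L$ also covers the smoothness assumption of \cite{luo2022decentralized}. The proof splits the chain of Zhang et al.\ \cite{zhang2019lower} between two distant groups, as in \cite{scaman2017optimal}. The factor $\log(\hat L/L)$ comes from our choice of graph. Yarmoshik and Klimenko \cite{yarmoshik2026communication} prove a related communication lower bound for minimization with different local and global conditioning.

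Part (b) matches Theorem~\ref{thm:scsc} when $\bar L/\mu_x\ge\sqrt{mn}$. It is essentially the single-machine bound of \cite{han2024lower}. We include a short proof by orthogonal copies, in the manner of \cite{zhou2019lower}, in order to track $L$ and $\bar L$ separately.

\section{Conclusion}\label{sec:conclusion}

Unequal moduli reduce the computation and the communication of decentralized finite-sum minimax optimization at the same time, even with general coupling and no local convexity. Three points are not settled here. For small local samples, the round bound of PA-SVRE may exceed that of PA-EG by a factor of up to $\Lambda$, and we do not know whether this loss is necessary at the same SFO cost. Our lower bounds concern span algorithms, and the SFO bound uses components that are smooth only in mean square. Finally, we do not claim that the term $n\log(1/\eps)$ is optimal when $\bar L/\mu_x<\sqrt{mn}$.

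\newpage
\appendix

Appendix~\ref{app:lemmas} collects deterministic facts about Algorithm~\ref{alg:cycle}. Appendices~\ref{app:main}, \ref{app:det} and \ref{app:lower} prove the results of Sections~\ref{sec:main}, \ref{sec:det} and \ref{sec:lower}.

\section{Some Useful Lemmas}\label{app:lemmas}

The recursion for $\alpha_k$ gives $\alpha_1=1$ and $\alpha_k^2=\sum_{l\le k}\alpha_l$. It also gives $(k+1)/2\le\alpha_k\le k$ for $k\ge1$, and $\alpha_k^2\le3\alpha_{k-1}^2$ for $k\ge2$. Consequently $\sum_{k\ge1}\alpha_k^{-2}\le3$, $1\le a_b\le KM$, and $a_b^2\le3a_{b-1}^2$ for $b\ge2$. All queries and snapshots lie in $\fZ$, whatever the responses are.

\begin{lem}\label{lem:param}
The parameters satisfy $\eta T\mu_y\ge72$, $\eta TA\mu_x\ge160$ and $MP\le6\lambda$. A cycle has $Q=KMT=\fO(\sqrt{\kappa_x\kappa_y})$ steps and
$Q/P=\fO\big(1+\sqrt{\kappa_x/\lambda}+\sqrt{\kappa_x\kappa_y}/\lambda\big)$ epochs.
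\end{lem}
\begin{proof}
In both cases of (\ref{eq:param1}), $288\kappa_y\le T=\fO(\kappa_y)$ and $TA\ge TK^2M^2/16\ge640\kappa_x$. Also $MT\le T+\sqrt{\kappa_xT}$ and $Q\le MT+102\sqrt{\kappa_xT}$. In the first case $MP\le2\lambda$ and $Q/P\le Q/\lambda$. In the second case $\min\{\lambda,\kappa_x\}\le M^2T=MP\le2(\lambda+T)\le6\lambda$, so $Q/P=K=\fO(1+\sqrt{\kappa_x/\lambda})$.
\end{proof}

Write the $t$-th query as $q_t=(\psi(v_{(t)}),y_{(t)})$. With the anchors in force at that query, define
\begin{align*}
\fD=\sum_t\Big(\frac1P\Norm{v_{(t)}-c_x}^2+\frac{a_t^2}{P'}\Norm{y_{(t)}-c_y}^2\Big).
\end{align*}

\begin{lem}\label{lem:snapshot}
Every run of Algorithm~\ref{alg:cycle} satisfies $\sum_ta_t^2\Norm{q_t-w_t}^2\le6M^2P\,\fD$.
\end{lem}
\begin{proof}
In the first case of (\ref{eq:param1}), $P'=P$, and $\psi$, $c_x$ and $c_y$ are constant during an epoch. Since $a(\psi(v)-\psi(c_x))=v-c_x$, the left side equals $P\fD$.

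In the second case, the epoch is a stage $k$ and $\alpha_k^2w_x=\alpha_{k-1}^2x_{k-1,M}+\alpha_kc_x$. In block $l$, formula (\ref{eq:psi}) therefore reads
\begin{align*}
\alpha_k^2\alpha_l^2(\psi(v)-w_x)=\alpha_k^2\alpha_{l-1}^2(x_{k,l-1}-w_x)+\alpha_k\alpha_l(v-c_x).
\end{align*}
The anchor $c_y$ is constant within a block. It equals $w_y$ in the first block, and afterwards it equals the mean of $\ty$ over the preceding block. Induction on $l$ gives
\begin{align}
a_{k,l}(\psi(v)-w_x)&=(v-c_x)+\sum_{l'<l}\frac{\alpha_{l'}}{\alpha_l}\avg_{k,l'}(\tv-c_x),\label{eq:unroll}\\
a_{k,l}(y-w_y)&=a_{k,l}(y-c_y)+\sum_{l'<l}\frac{\alpha_l}{\alpha_{l'}}\avg_{k,l'}\big(a_{k,l'}(\ty-c_y)\big).\notag
\end{align}
The squared coefficients sum to at most $M$ in the first line and to at most $3M^2$ in the second. Apply the Cauchy--Schwarz and Jensen inequalities, and sum over the queries of the epoch. Each block mean appears for at most $2T(M-1)$ queries. The epoch thus contributes at most
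\begin{align*}
2M^2\sum_t\Norm{v_{(t)}-c_x}^2+6M^3\sum_ta_t^2\Norm{y_{(t)}-c_y}^2 .
\end{align*}
The claim follows because $P=MP'$.
\end{proof}

\begin{lem}\label{lem:stable}
Consider two runs of Algorithm~\ref{alg:cycle}, and let $\partial$ denote the difference between their corresponding quantities.
\begin{enumerate}
\item[(a)] Every query and every snapshot differs by at most $2\big(\Norm{\partial z_0}+\eta\sum_\tau a_\tau\Norm{\partial G_\tau}\big)$, where $z_0$ is the starting point.
\item[(b)] If the runs agree until an epoch starts, then within that epoch
$a_t\Norm{\partial q_t}\le2\eta\sum_{\tau<t}2^{t-\tau}a_\tau\Norm{\partial G_\tau}$.
\end{enumerate}
\end{lem}
\begin{proof}
The updates consist of convex combinations, projections and gradient steps. By induction, $v$, $v'$, $\tv$ and $c_x$ differ by at most $\Norm{\partial x_0}+\eta\sum_\tau a_\tau\Norm{\partial G_\tau}$, where $\tau$ runs over the responses received so far. Likewise, all $y$-variables differ by at most $\Norm{\partial y_0}+\eta\sum_\tau\Norm{\partial G_\tau}$. Values of $\psi$ are convex combinations of $v$-variables with fixed weights, which proves (a).

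For (b), it suffices to bound the $x$-part and the $y$-part by half of the right side each. For the $y$-part, use $a_t\le2^{t-\tau}a_\tau$. In the first case of (\ref{eq:param1}), the $x$-part is $\Norm{\partial v_{(t)}}$. In the second case, $w_x$ and $c_x$ are common to both runs, so (\ref{eq:unroll}) bounds it by $\Norm{\partial v_{(t)}}+\sum_{l'<l}\avg_{k,l'}\Norm{\partial\tv}$. Response $\tau$ enters the bounds for at most $1+t-\tau\le2^{t-\tau}$ of these terms.
\end{proof}

\section{The Proof Details for Section \ref{sec:main}}\label{app:main}

\subsection{The Proof of Lemma \ref{lem:cycle}}
\begin{proof}
Let $(x_b,y_b)$ be the output of block $b$. For $b\ge1$ let $y_b^\circ$ maximize $f(x_b,\cdot)$ over $\fY$, and put $y_0^\circ=y^*$. Define
\begin{align*}
N_b=a_b^2\avg_b\Norm{\ty-y_b^\circ}^2,\qquad O_b=a_b^2\avg_b\Norm{\ty-y_{b-1}^\circ}^2,\qquad J=\sum_ba_b^2\Norm{y_{b-1}-y_b^\circ}^2,
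\end{align*}
and let $\Xi=\sum_ta_t^2\Norm{\xi_t}^2$ and $\mathcal E=\sum_ta_t^2\Norm{e_t}^2$.

\emph{One step.} Fix a step in block $b$, with $a=a_b$. Let $q'$ and $\tilde q$ be its two queries, let $(v^+,y^+)$ be the result of line 7, and put $q^+=(\psi(v^+),y^+)$ and $q^\circ=(\psi(u),y_b^\circ)$. Since $\psi(v)-v/a$ is constant, $\tilde q$ and $q^+$ are the projections of $q'-\eta G'$ and $q'-\eta\tilde G$ onto $\psi(\fX)\times\fY$. Hence
\begin{align*}
2\eta\inner{\tilde G}{q^+-q^\circ}&\le\Norm{q'-q^\circ}^2-\Norm{q^+-q^\circ}^2-\Norm{q^+-q'}^2,\\
2\eta\inner{G'}{\tilde q-q^+}&\le\Norm{q'-q^+}^2-\Norm{\tilde q-q^+}^2-\Norm{\tilde q-q'}^2 .
\end{align*}
Adding these to $2\eta\inner{\tilde G-G'}{\tilde q-q^+}\le\eta^2\|\tilde G-G'\|^2+\Norm{\tilde q-q^+}^2$ gives
\begin{align}\label{eq:eg}
2\eta\inner{\tilde G}{\tilde q-q^\circ}\le\Norm{q'-q^\circ}^2-\Norm{q^+-q^\circ}^2-\frac12\Norm{\tilde q-q'}^2+5\eta^2\sum\big(\Norm{\xi_t}^2+\Norm{e_t}^2\big),
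\end{align}
where the sum is over the two queries. Here we split $\tilde G-G'$ into five terms and used $5\eta^2L^2\le1/2$.

\emph{Telescoping.} Multiply (\ref{eq:eg}) by $a^2$. This turns squared distances between values of $\psi$ into squared distances between their arguments. We have
\begin{align*}
\Norm{v'-u}^2\le\Big(1-\frac1P\Big)\Norm{v-u}^2+\frac1P\Norm{c_x-u}^2-\frac1P\Norm{v'-c_x}^2 .
\end{align*}
Consider the first two terms on the right, minus $\Norm{v^+-u}^2$. By Jensen's inequality for the new anchor, their sum over an epoch is at most the decrease of $(1-1/P)\Norm{v-u}^2+\Norm{c_x-u}^2$ during the epoch. Their sum over the cycle is thus at most $2\Norm{x_0-u}^2$. The same argument for $y$, within block $b$ and with period $P'$, gives $2a_b^2\Norm{y_{b-1}-y_b^\circ}^2$.

The terms left over from each step are the negatives of
\begin{align*}
\frac1P\Norm{v'-c_x}^2+\frac{a^2}{P'}\Norm{y'-c_y}^2+\frac12\Norm{\tv-v'}^2+\frac{a^2}2\Norm{\ty-y'}^2 .
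\end{align*}
These sum to at least $\fD/4$, because $\Norm{\tv-c_x}^2\le2\Norm{v'-c_x}^2+2\Norm{\tv-v'}^2$ and similarly for $y$. Therefore
\begin{align}\label{eq:regret}
2\eta\sum_{\rm steps}a^2\inner{\tilde G}{\tilde q-q^\circ}+\frac\fD4\le2\Norm{x_0-u}^2+2J+5\eta^2(\Xi+\mathcal E).
\end{align}
We now substitute $\tilde G=g(\tilde q)+\xi+e$ and treat the three parts.

\emph{Noise.} We have $a^2\inner\xi{\tilde q-q^\circ}=a\inner{\xi_x}{\tv-u}+a^2\inner{\xi_y}{\ty-y_b^\circ}$. If $u$ and $y_b^\circ$ are replaced by $x_0$ and $y_{b-1}$, this has mean zero. Young's inequality for the remainder, and orthogonality of martingale differences, give
\begin{align}\label{eq:noise}
\begin{split}
-2\eta\,\E\sum_{\rm steps}a^2\inner\xi{\tilde q-q^\circ}
&\le\E\Big[\eta^2\Big\|\sum_{\rm steps}a\xi_x\Big\|^2+\eta^2\sum_ba_b^2\Norm{T\avg_b\xi_y}^2+\Norm{x_0-u}^2+J\Big]\\
&\le\E\big[\eta^2\Xi+\Norm{x_0-u}^2+J\big].
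\end{split}
\end{align}

\emph{Bias.} Since $\mu_x\le\mu_y$,
\begin{align}\label{eq:bias}
-2\eta\sum_{\rm steps}a^2\inner e{\tilde q-q^\circ}\le\frac{\eta\mu_x}2\sum_{\rm steps}\Norm{\tv-u}^2+\frac{\eta T\mu_y}2\sum_bN_b+\frac{2\eta}{\mu_x}\mathcal E .
\end{align}

\emph{Function values.} Assumption~\ref{asm:scsc} and the inequality $\avg_bf(\psi(\tv),y_b^\circ)\ge\Phi(x_b)$ give
\begin{align*}
a_b^2\avg_b\inner{g(\tilde q)}{\tilde q-q^\circ}\ge a_b^2\Phi(x_b)-a_b^2\avg_bf(\psi(u),\ty)+\frac{\mu_x}2\avg_b\Norm{\tv-u}^2+\frac{\mu_y}2N_b .
\end{align*}
Apply convexity to (\ref{eq:psi}), and use $f(x_{b'},\ty)\le\Phi(x_{b'})-\frac{\mu_y}2\Norm{\ty-y_{b'}^\circ}^2$ for the earlier outputs. For $b\ge2$ the point $x_{b-1}$ has coefficient at least $1/3$ in (\ref{eq:psi}). Thus, for $b=(k,l)$,
\begin{align*}
a_b^2\avg_bf(\psi(u),\ty)\le\alpha_k^2\alpha_{l-1}^2\Phi(x_{k,l-1})+\alpha_{k-1}^2\alpha_l\Phi(x_{k-1,M})+a_b\avg_bf(u,\ty)-\frac{\mu_y}6O_b,
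\end{align*}
where the last term is omitted for $b=1$. In the resulting lower bound, the $\Phi$-terms of stage $k$ sum to $\alpha_M^2(\alpha_k^2\Phi(x_{k,M})-\alpha_{k-1}^2\Phi(x_{k-1,M}))$. Over the cycle they sum to $A\Phi(\hat x)$.

\emph{Conclusion.} Combine this with (\ref{eq:regret}), (\ref{eq:noise}) and (\ref{eq:bias}), and use $5\eta^2\le2\eta/\mu_x$. In expectation,
\begin{align*}
&2\eta T\sum_ba_b\avg_b\big(\Phi(\hat x)-f(u,\ty)\big)+\frac{\eta\mu_x}2\sum_{\rm steps}\Norm{\tv-u}^2+\frac\fD4
+\eta T\mu_y\Big(\frac12\sum_bN_b+\frac13\sum_{b\ge2}O_b\Big)\\
&\quad\le3\Norm{x_0-u}^2+3J+6\eta^2\Xi+\frac{4\eta}{\mu_x}\mathcal E .
\end{align*}
To bound $J$, write $y_{b-1}-y_b^\circ=(y_{b-1}-y_{b-1}^\circ)+(y_{b-1}^\circ-\ty)+(\ty-y_b^\circ)$. For $b\ge2$, Jensen's inequality gives $a_b^2\Norm{y_{b-1}-y_{b-1}^\circ}^2\le3N_{b-1}$. Hence
\begin{align*}
3J\le9\Norm{y_0-y^*}^2+36\sum_bN_b+9\sum_bO_b .
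\end{align*}
Since $\eta T\mu_y\ge72$, both sums are absorbed, except for $9O_1=9\avg_1\Norm{\ty-y^*}^2$. Lemma~\ref{lem:snapshot} completes the proof.
\end{proof}

\subsection{The Proof of Lemma \ref{lem:pipe}}
\begin{proof}
We use only the following properties of the parameters:
\begin{align}\label{eq:props}
\frac1{p_h}-1\le\frac{\min\{2^h,\Lambda\}}p,\qquad \theta\le\frac1{10\Gamma},\qquad 2\Gamma\theta^{H+1}\le\delta .
\end{align}

\emph{Mean.} The mean of $\vphi$ is always zero, so $\bar s=\frac1m\sum_ig_i(\vw(i))$. Every $\vq_t^h$ is determined by the samples of earlier queries, and is therefore $\fF_{t-1}$-measurable. Since $\bar r_t^H=\sum_h\bar\Delta_t^h$, the conditional means telescope:
\begin{align*}
\E[\bar r_t^H\mid\fF_{t-1}]=\frac1m\sum_i\big(g_i(\vq_t(i))-g_i(\vw_t(i))\big).
\end{align*}
It follows that $\xi_t=\sum_h(\bar\Delta_t^h-\E[\bar\Delta_t^h\mid\fF_{t-1}])$.

\emph{Decay of the corrections.} Put $d_h=\Wn{\vq^h-\vq^{h-1}}$ and $d=\max_{0\le h\le H}\theta^{-h}d_h$. Independent sampling and Assumption~\ref{asm:smooth} give
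\begin{align*}
\Wn{\vDelta^h}^2\le\Big(1+\frac{1/p_h-1}n\Big)\hat L^2d_h^2\le(\Gamma Ld\theta^h)^2 .
\end{align*}
By Lemma~\ref{lem:mix},
\begin{align}\label{eq:rperp}
\Wn{(\vr^h)^\perp}\le\sum_{h'\le h}(\theta/2)^{h+1-h'}\Wn{\vDelta^{h'}}\le\Gamma Ld\theta^{h+1}.
\end{align}
Since $\vr^h-\vr^{h-1}=\Mix_{\theta/2}\vDelta^h+(\Mix_{\theta/2}-I)(\vr^{h-1})^\perp$, we obtain $\Wn{\vr^h-\vr^{h-1}}\le3\Gamma Ld\theta^h$. This bound stays true for $h>H$ if we set $\vr^h=\vr^H$ there.

Let $h\ge1$. The points $\vq_t^h$ and $\vq_t^{h-1}$ use the answer to query $t-j$ of the same epoch at depths $h+2j-1$ and $h+2j-2$. Lemma~\ref{lem:stable}(b) and Minkowski's inequality yield
\begin{align*}
d_h\le2\eta\sum_{j\ge1}2^j\Wn{\vr^{h+2j-1}-\vr^{h+2j-2}}\le\frac{3\Gamma\theta}{1-2\theta^2}\,d\theta^h\le\frac{d\theta^h}2 .
\end{align*}
Hence $d=d_0$. Moreover $\sqrt V=\Wn{\vq^H-\vq^{-1}}\ge d_0-\sum_{h\ge1}d_h\ge d/2$. We conclude that $d_h\le\theta^h\sqrt V$ for $h\ge1$. The first inequality of the lemma follows from (\ref{eq:rperp}) and (\ref{eq:props}).

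\emph{Variance.} Consider the pseudometric given by
\begin{align*}
\dist(\vz,\vz')^2=\frac1{mn}\sum_{i,j}\Norm{g_{i,j}(\vz(i))-g_{i,j}(\vz'(i))}^2 .
\end{align*}
It is at most $\hat L|\vz-\vz'|$ in general, and at most $\bar L|\vz-\vz'|$ when $\vz^\perp=\vz'^\perp=0$. The samples are independent across agents, components and depths, so
\begin{align*}
\E[\Norm{\xi_t}^2\mid\fF_{t-1}]=\sum_h\frac{1/p_h-1}{mn}\dist(\vq_t^h,\vq_t^{h-1})^2\le\sum_h\frac{2^h}{mnp}\dist(\vq_t^h,\vq_t^{h-1})^2 .
\end{align*}
For $h=0$, the triangle inequality through $\vq_t$, $\vone\bar q_t$ and $\vone\bar w_t$ gives
\begin{align*}
\dist(\vq_t^0,\vw_t)\le\hat L|\vq_t^0-\vq_t|+\hat L|\vq_t^\perp|+\bar L|\vq_t-\vw_t|+\hat L|\vw_t^\perp| .
\end{align*}
Consequently
\begin{align*}
\sqrt{mnp}\,\Wn{\vone\xi}\le\bar L\sqrt V+\hat L\Wn{\vq^\perp}+\hat L\Wn{\vw^\perp}+\hat L\sum_{h\ge1}(1+2^{h/2})d_h .
\end{align*}
The last term is at most $3\theta\hat L\sqrt V\le\bar L\sqrt V$.
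\end{proof}

\subsection{The Proof of Lemma \ref{lem:contract}}
\begin{proof}
The symbol $\Pi$ stands for $(2\hat\kappa)^C$, where the absolute constant $C$ may change from line to line and does not depend on $c$. By Lemma~\ref{lem:param}, the numbers $Q$, $M$, $P$ and $a_t$ are at most $\Pi$, and so are $\kappa_x$ and $\hat L/L$. We write $|\vu|_2=(\E|\vu|^2)^{1/2}$.

Let $R=|\vz-\vone z^*|_2$ and $\zeta=|(\vg(\vone z^*)-\vphi)^\perp|_2$ at the start of the cycle, and let $R_+$ and $\zeta_+$ be their values at its end. Choose an agent uniformly at random, independently of everything else, and add its index to $\fF_0$. We apply Lemma~\ref{lem:cycle} to the run of this agent, with $\xi_t$ from Lemma~\ref{lem:pipe}. Put
\begin{align*}
S=\E\sum_{\rm steps}\big(\Norm{\tv-x^*}^2+\Norm{\ty-y^*}^2\big),\qquad B=\sqrt V+\sqrt S,\qquad U=R+\frac\zeta L+B .
\end{align*}

\emph{Tracking.} Each $\psi(\tv)$ is a convex combination of points $\tv$ of the cycle. Comparing a snapshot with the second query of its epoch thus gives $|\vw-\vone z^*|_2\le B$. If $\zeta'$ and $\zeta''$ are the tracking errors before and after line 5 of Algorithm~\ref{alg:main}, then
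\begin{align*}
|\vs^\perp|_2\le\delta(\zeta'+\hat LB),\qquad \zeta''\le\hat LB+|\vs^\perp|_2\le\delta\zeta'+2\hat LB .
\end{align*}
Since $\delta\le1/2$, induction over the epochs gives
\begin{align}\label{eq:track}
\zeta_+\le\delta\zeta+4\hat LB,\qquad\text{and}\qquad |\vs^\perp|_2\le\delta(\zeta+5\hat LB)\ \text{ in every epoch}.
\end{align}
Together with Lemma~\ref{lem:pipe}, this shows $|\vG_t^\perp|_2\le\Pi\delta LU$ for all $t$.

\emph{Disagreement.} We use the identity $|\vu^\perp|^2=\frac1{2m^2}\sum_{i,i'}\Norm{\vu(i)-\vu(i')}^2$. Since projections are nonexpansive, the starting points $\vz_{\rm in}$ of the cycle satisfy $|\vz_{\rm in}-\vone z^*|_2\le R$ and $|\vz_{\rm in}^\perp|_2\le\delta R$. Applying Lemma~\ref{lem:stable}(a) to all pairs of agents gives
\begin{align*}
\max\{|\vq_t^\perp|_2,|\vw_t^\perp|_2\}\le2\Big(\delta R+\eta\sum_\tau a_\tau|\vG_\tau^\perp|_2\Big)\le\Pi\delta U .
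\end{align*}
The error term of agent $i$ is
\begin{align*}
\ve_t(i)=\vG_t(i)-g(\vq_t(i))-\xi_t=\vG_t^\perp(i)+\frac1m\sum_{i'}g_{i'}(\vq_t(i'))-g(\vq_t(i)).
\end{align*}
Inserting $g(\bar q_t)$ shows that $|\ve_t|_2\le|\vG_t^\perp|_2+2\hat L|\vq_t^\perp|_2\le\Pi\delta LU$.

The bound $MP\le6\lambda$ means $\lambda^2p\ge144M^2P$, and in particular $mnp\ge1$. Lemma~\ref{lem:pipe} now yields
\begin{align}\label{eq:errors}
6\eta^2\Wn{\vone\xi}^2+\frac{4\eta}{\mu_x}\Wn{\ve}^2\le\frac{3V}{\lambda^2p}+\Pi\delta^2U^2\le\frac V{48M^2P}+\Pi\delta^2U^2 .
\end{align}

\emph{Contraction.} Take $u=x^*$ in Lemma~\ref{lem:cycle}. We have
\begin{align*}
\Phi(\hat x)-f(x^*,\ty)\ge f(\hat x,y^*)-f(x^*,\ty)\ge\frac{\mu_x}2\Norm{\hat x-x^*}^2+\frac{\mu_y}2\Norm{\ty-y^*}^2 .
\end{align*}
The sum $\sum_ba_b\avg_b\Norm{\ty-y^*}^2$ dominates each of
\begin{align*}
A\Norm{\hat y-y^*}^2,\qquad \avg_1\Norm{\ty-y^*}^2,\qquad \frac1T\sum_{\rm steps}\Norm{\ty-y^*}^2 .
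\end{align*}
Use these three bounds with weights $1/2$, $1/4$ and $1/4$. The second cancels the first-block term of Lemma~\ref{lem:cycle}, because $\eta T\mu_y/4\ge9$. With $\eta TA\mu_x\ge160$ and (\ref{eq:errors}), we get
\begin{align*}
80R_+^2+\frac{\eta\mu_x}4S+\frac V{48M^2P}\le9R^2+\Pi\delta^2U^2 .
\end{align*}
Since $U^2\le3(R^2+\zeta^2/L^2+B^2)$, a sufficiently large $c$ gives
\begin{align*}
80R_+^2+\frac{B^2}\Pi\le10R^2+\Pi\delta^2\frac{\zeta^2}{L^2}.
\end{align*}
By (\ref{eq:track}), $\zeta_+^2/L^2\le\Pi(R^2+\delta^2\zeta^2/L^2)$. Therefore
\begin{align*}
R_+^2+\frac{\delta\zeta_+^2}{L^2}\le\frac{R^2}8+\Pi\delta\Big(R^2+\frac{\delta\zeta^2}{L^2}\Big).
\end{align*}
The right side is at most $\Psi/2$ once $c$ is so large that $\Pi\delta\le3/8$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:scsc}}
\begin{proof}
Let $R_0=\Norm{z_0-z^*}$. The initialization gives $\zeta\le\hat LR_0+\rho_0\sigma_0\le\hat LR_0+L\sqrt\eps$. Thus initially $\Psi\le2R_0^2+\eps$, and Lemma~\ref{lem:contract} gives the accuracy.

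We have $\sum_{h\le H}p_h\le p(2+H/\Lambda)\le3p$. In one epoch an agent therefore makes at most $n+2P\cdot2n\cdot3p=\fO(n)$ SFO calls in expectation. Multiplying by the number of epochs in Lemma~\ref{lem:param} and inserting $\lambda=\sqrt{mn}L/\bar L$ gives the SFO bound.

An epoch has at most $4P+H$ phases of $\fO(\sqrt\chi\log(2\Gamma))$ rounds each, and one application of $\Mix_\delta$. Since $H\log(2\Gamma)=\fO(\Lambda+\log(2\Gamma))$, the number of rounds in a cycle is
\begin{align}\label{eq:rounds}
\fO\Big(\sqrt\chi\Big(Q\log(2\Gamma)+\frac QP\Lambda\Big)\Big).
\end{align}
From $P\le Q=\fO(\kappa_x)$ we get $\log(2\Gamma)=\fO(\Lambda)$, so (\ref{eq:rounds}) is $\fO(\Lambda\sqrt{\chi\kappa_x\kappa_y})$. From $P\le6\lambda\le6\sqrt{mn}$ we get
\begin{align*}
\log(2\Gamma)=\fO\Big(\log\frac{2\hat L}L+\log\Big(1+\Lambda\sqrt{\frac mn}\Big)\Big).
\end{align*}
Lemma~\ref{lem:param} also gives $\Lambda Q/P=\fO\big(\sqrt{\kappa_x\kappa_y}\,(\Lambda/\sqrt{\kappa_x}+\Lambda/\sqrt\lambda)\big)$. Finally $\Lambda/\sqrt{\kappa_x}=\fO(\log(2\hat L/L))$, because $\hat\kappa=\kappa_x\hat L/L$. This proves the round bound.

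Each query is mixed $H+1$ times, which sends $\fO(\sqrt\chi\Lambda)$ vectors over an edge. This proves Remark~\ref{rem:size}.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:cc}}
\begin{proof}
First suppose that Assumption~\ref{asm:scsc} holds, and run one cycle with $\rho_0=\min\{1/2,LD/\sigma_0\}$. All iterates are feasible and $\zeta\le2\hat LD$, so $U\le\Pi D$ in (\ref{eq:errors}). In Lemma~\ref{lem:cycle}, let $u$ minimize $f(\cdot,\hat y)$ over $\fX$. By concavity, $\sum_ba_b\avg_bf(u,\ty)\le Af(u,\hat y)$. For the random agent and large $c$, we obtain
\begin{align*}
\frac{320}{\mu_x}\,\E\Gap(\hat x,\hat y)\le2\eta TA\,\E\Gap(\hat x,\hat y)\le18D^2+\Pi\delta^2D^2\le20D^2 .
\end{align*}
Thus the expected gap is at most $\mu_xD^2/16$.

For (a), add $\frac{\mu_x}2\Norm{x-x_0}^2-\frac{\mu_y}2\Norm{y-y_0}^2$ to every component, with $\mu_x=\eps/(2D_x^2)$ and $\mu_y=\eps/(2D_y^2)$. For (b), add only the first term, with $\mu_x=\eps/D^2$. In both cases $\mu_x\le\mu_y\le L$. The new problem satisfies Assumption~\ref{asm:smooth} with $(2L,2\bar L,2\hat L)$, so $\lambda$ is unchanged. The original gap exceeds the regularized one by at most $\eps/2$, and $\mu_xD^2/16\le\eps/16$. The cost is that of one cycle in the proof of Theorem~\ref{thm:scsc}.
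\end{proof}

\section{The Proof Details for Section \ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Both choices of $(\theta,H)$ satisfy (\ref{eq:props}) with $p=\infty$. Since $\xi_t=0$, inequality (\ref{eq:errors}) holds with no condition on $MP$. Hence Lemma~\ref{lem:contract} and the accuracy guarantee remain valid. Lemma~\ref{lem:param} with $\lambda=\infty$ gives $Q=\fO(\sqrt{\kappa_x\kappa_y})$ and $Q/P=\fO(1)$. A cycle costs $\fO(n(H+1)Q)$ SFO calls per agent.

For the first choice, apply (\ref{eq:rounds}) with $\Gamma=\hat L/L$ and $\Lambda=\fO(\sqrt{\kappa_x}\log(2\hat L/L))$. For the second, a cycle has $\fO(Q)$ phases of $\fO(\sqrt\chi\Lambda)$ rounds each.
\end{proof}

\section{The Proof Details for Section \ref{sec:lower}}\label{app:lower}

In this appendix, subscripts on $x$ and $y$ denote coordinates. For $\beta>0$ let
\begin{align*}
F_0=\frac{\mu_x}2\Norm x^2-\frac{\mu_y}2\Norm y^2,\qquad
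F_1=\beta\sum_{k\ge1}y_k(x_k-x_{k+1})-x_1,\qquad
F_2=\frac\beta2\sum_{k\ge1}(x_k-x_{k+1})^2-x_1 .
\end{align*}
The functions $F_1$ and $F_2$ are convex-concave, with smoothness constants $2\beta$ and $4\beta$.

\begin{lem}\label{lem:chain}
Let $\omega_1=\sqrt{\mu_x\mu_y}/\beta$ and $\omega_2=\sqrt{\mu_x/\beta}$. For $\iota\in\{1,2\}$, let $z^*$ be the saddle point of $F_0+F_\iota$. If $x$ and $y$ are supported on the first $k$ coordinates, then $\Norm{z-z^*}^2\ge e^{-2k\omega_\iota}\Norm{z^*}^2$.
\end{lem}
\begin{proof}
Let $\vartheta\in(0,1)$ solve $(1-\vartheta)^2=\omega_\iota^2\vartheta$. The stationarity equations are solved by $x_k^*=C\vartheta^k$, with $y_k^*=\beta(1-\vartheta)x_k^*/\mu_y$ for $\iota=1$ and $y^*=0$ for $\iota=2$. The equation for $x_1$ determines $C>0$. The coordinates beyond $k$ carry the fraction $\vartheta^{2k}$ of $\Norm{z^*}^2$, and $\log(1/\vartheta)\le\vartheta^{-1/2}-\vartheta^{1/2}=\omega_\iota$.
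\end{proof}

\begin{lem}\label{lem:graph}
For every $\chi\ge104$ and every integer $r\ge2$, there is a network satisfying Assumption~\ref{asm:W} with spectral gap $1/\chi$ that has the following property. It contains two sets of agents $\mathcal A$ and $\mathcal B$, each of size at least $2^{-r-1}m$, at distance $\ell=\Omega(r\sqrt\chi)$.
\end{lem}
\begin{proof}
Let $s=\lfloor\sqrt{\chi/104}\rfloor$ and $N=(r+1)s$. Take layers $t=1,\dots,N$ with $m_t=2^{\lfloor(t-1)/s\rfloor}$ agents each. Join every agent of layer $t$ to every agent of layer $t+1$ by an edge of weight $1/(4m_{t+1})$. Weighted degrees are at most $1/2$, so the Laplacian $\mathcal L$ satisfies $0\preceq\mathcal L\preceq I$. Let $\mathcal A$ and $\mathcal B$ consist of the first and the last $s$ layers. Since $m<2^{r+1}s$, they have the required sizes. Their distance is $(r-1)s+1$.

To bound the spectral gap, fix $u\in\mathbb R^m$. Let $U_t$ be the value of $u$ at a uniform agent of layer $t$, independently for different $t$, and put $d_t^2=\E(U_t-U_{t+1})^2$ for $t<N$. Then $u^\top\mathcal Lu=\frac14\sum_tm_td_t^2$. Independence and Minkowski's inequality give
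\begin{align*}
\E(U_t-\E U_N)^2\le\Big(\sum_{t'\ge t}d_{t'}\Big)^2\quad(t<N),\qquad \E(U_N-\E U_N)^2\le d_{N-1}^2 .
\end{align*}
For $t\le t'$ we have $m_t\le2\cdot2^{-(t'-t)/s}m_{t'}$, and also $m_N\le2m_{N-1}$. Young's convolution inequality and $1-2^{-1/(2s)}\ge(1-2^{-1/2})/s$ yield
\begin{align*}
\sum_i(u_i-\bar u)^2\le\sum_tm_t\,\E(U_t-\E U_N)^2\le\Big(\frac2{(1-2^{-1/(2s)})^2}+2\Big)\sum_tm_td_t^2\le104s^2\,u^\top\mathcal Lu .
\end{align*}
The gap of $\mathcal L$ is therefore at least $1/\chi$. Take $W=I-\tau\mathcal L$, with $\tau\in(0,1]$ chosen to make the gap exactly $1/\chi$.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:lower}}
\begin{proof}
(a) Use Lemma~\ref{lem:graph} with $r=\lfloor\log_2(\hat L/L)\rfloor$, and let $\beta=L/4$. Every agent receives $F_0-x_1$. Agents in $\mathcal A$ also receive $\frac{m\beta}{|\mathcal A|}\sum_ky_kx_k$, and agents in $\mathcal B$ also receive $-\frac{m\beta}{|\mathcal B|}\sum_ky_kx_{k+1}$. All components of an agent are identical. Then $f=F_0+F_1$ is $L$-smooth, and each component has smoothness constant at most $L/2+2^{r-1}L\le\hat L$.

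Order the coordinates as $x_1,y_1,x_2,y_2,\dots$, and consider the shortest prefix that supports the subspaces of an agent. An SFO call can extend a prefix ending in $x_k$ only in $\mathcal A$, and a prefix ending in $y_k$ only in $\mathcal B$. In either case it adds one coordinate. After $y_1$, each new coordinate thus appears at least $\ell$ rounds later than the previous one, and $x_{k+1}$ needs at least $(2k-1)\ell$ rounds. After $\mathcal R$ rounds, all outputs are supported on at most $3/2+\mathcal R/(2\ell)$ leading coordinates of $x$ and of $y$. Lemma~\ref{lem:chain} and Jensen's inequality give
\begin{align*}
\log\frac{\Norm{z^*}^2}\eps\le\frac4{\sqrt{\kappa_x\kappa_y}}\Big(3+\frac{\E\mathcal R}\ell\Big).
\end{align*}
The left side is at least $24$, so $\E\mathcal R\ge\frac\ell8\sqrt{\kappa_x\kappa_y}\log(\Norm{z^*}^2/\eps)$.

(b) Let $\beta=\bar L/(8\sqrt{mn})$. Split $z$ into $mn$ orthogonal copies $z^{i,j}$. For $\iota\in\{1,2\}$ put
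\begin{align*}
f_{i,j}(z)=F_0(z)+mn\,F_\iota(z^{i,j}).
\end{align*}
The global smoothness constant is at most $\mu_y+4\beta\le L$. The mean-square constant is at most $\mu_y+4\beta\sqrt{mn}\le\bar L$, which also makes $\hat L=\sqrt m\bar L$ admissible.

Only a call to $f_{i,j}$ can extend the support in copy $(i,j)$, and it does so by at most one index. If $k_{i,j}$ such calls are made, Lemma~\ref{lem:chain} and Jensen's inequality give
\begin{align*}
\frac\eps{\Norm{z^*}^2}\ge\frac1{mn}\sum_{i,j}\E\,e^{-2k_{i,j}\omega_\iota}\ge\exp\Big(-\frac{2\omega_\iota}{mn}\,\E\sum_{i,j}k_{i,j}\Big).
\end{align*}
Hence $\frac1m\E\sum_{i,j}k_{i,j}\ge\frac n{2\omega_\iota}\log(\Norm{z^*}^2/\eps)$. Choosing the $\iota$ with the smaller $\omega_\iota$ proves the claim.
\end{proof}

\end{document}
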